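# Greedy Likelihood Search over Gaussian Latent Trees: Regrafting Finds the Generative Tree and Neighbor Interchange Need Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent trees are commonly learned by greedily rearranging a tree to increase its maximized likelihood. We determine whether this search is asymptotically correct for general Gaussian latent tree models. With subtree prune-and-regraft (SPR) moves it is. For a generative tree with arbitrary degrees, variances and nondegenerate edge correlations, every binary tree that does not refine it has a strictly better SPR neighbor. With nearest-neighbor interchange (NNI) moves it is not. We construct a generative tree and a set of wrong trees that cannot be left without lowering the likelihood. The same example shows that the population likelihood has spurious local maxima on the continuous space of all trees. Finally, we show that to guarantee a strict improvement on $n$ leaves, one must allow moves that change about $n/4$ splits.

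## 1 INTRODUCTION

A latent tree model explains the dependence among observed variables by placing them at the leaves of a tree of hidden variables. A standard way to learn the tree is to score each candidate by its maximized likelihood and to move to a better neighboring tree until there is none. This approach is used in machine learning (Zhang, 2004) and underlies widely used phylogenetic programs (Guindon and Gascuel, 2003; Stamatakis, 2006). Its usual justification is that the *global* maximum of the likelihood is consistent. The search, however, returns a *local* maximum. On its way it compares misspecified models, whose fitted parameters have no closed form and often lie on the boundary.

In this paper, we settle the large-sample behavior of this search in the Gaussian latent tree model, for the two standard kinds of move. We prove that SPR search reaches the generative structure from every starting tree, whichever improving move it takes at each step. Edges need not be short, correlations may have either sign, and the generative tree need not be binary. The proof shows that a locally optimal fit must reproduce certain covariances of the data at each hidden vertex. This lets us prune the parts of the tree that are already correct, and then exhibit an improving move in closed form.

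We then prove that NNI search can be trapped, even if it is allowed to move freely among trees of equal score. The trap also defeats methods that improve the tree and its parameters continuously. It gives a single generative model on which the SPR Markov chain mixes in time independent of the sample size, while the NNI chain needs exponential time.

Our results concern a fixed generative model in the limit of large data, and they assume that each tree is scored exactly. We do not prove polynomial bounds on the sample size or on the number of greedy steps.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2 RELATED WORK

Methods for learning latent trees are broadly either *distance based* or *score based*. Distance-based methods assemble the tree from pairwise statistics, and have strong guarantees (Erdős et al., 1999; Choi et al., 2011). Likelihood-based methods include the greedy searches above and structural EM (Friedman et al., 2002). For arbitrary discrete data, finding the maximum-likelihood tree is NP-hard (Roch, 2006), so guarantees are sought for data drawn from the model.

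Most results on the likelihood surface take the topology as known. Dagan, Daskalakis and Kandiros (2022) study the Gaussian model considered here. They show that, on the generative topology, the only stationary point of the population likelihood with all edge correlations in $(0,1)$ is the true one. Clancy, Lyu and Roch (2025) study the surface near the true parameters of a binary model.

For search over topologies, the closest work is that of Štefankovič and Vigoda (2011). They show that the likelihood of a reversible four-state model has no spurious SPR optimum when all edges are short enough for the likelihood to reduce to parsimony. Urheim, Ford and St. John (2016) show that parsimony on perfectly compatible data has a single SPR optimum but can have several NNI optima. Bordewich et al. (2009) prove that SPR search is consistent for balanced minimum evolution, a score that is linear in the pairwise distances. On the negative side, Mossel and Vigoda (2006) obtain likelihood barriers from data generated by a *mixture* of two trees. Whelan and Money (2010) report that fitted edges of length zero often hinder search in practice.

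Our proofs use several known devices. One is to remove the part on which the current and generative structures agree, and to look for a move at an extremity of what is left. It is used for Bayesian networks by Chickering (2002) and Chickering and Meek (2015), and for trees by Bordewich et al. (2009). Replacing sibling leaves by a weighted mean is due to Felsenstein (1973). The edge formula in Lemma 6(i) is a weighted form of a classical least-squares formula (Rzhetsky and Nei, 1993; Mihaescu and Pachter, 2008).

## 3 NOTATION AND BACKGROUND

A *tree* is unrooted, has leaves $1,\dots,n$, and has internal vertices of degree at least three. It is *binary* if all of these degrees equal three. Deleting an edge divides the leaves into two *clades*, which together form a *split*. A tree $T$ *refines* $F$ if every split of $F$ is a split of $T$.

A *Gaussian latent tree model* on $T$ assigns a standard normal variable $Z_v$ to each vertex. These variables are jointly Gaussian and Markov on $T$, with correlation $\rho_e\in[-1,1]$ across edge $e$. We observe $X_i=\sigma_iZ_i$ at the leaves, where $\sigma_i>0$. The observed covariance is
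$$\Sigma_{ij}=\sigma_i\sigma_j\prod_{e\in\mathrm{path}(i,j)}\rho_e .$$
We write $\mathcal M(T)$ for the set of positive definite matrices of this form. A model is *regular* if $0<|\rho_e|<1$ for every edge, and *positive* if every $\rho_e>0$.

If $\Sigma\in\mathcal M(T)$ has no zero entry, the negative logarithms of its absolute correlations form a tree metric. Hence $\Sigma$ determines the tree obtained from $T$ by contracting the internal edges with $|\rho_e|=1$ (Buneman, 1971). In particular, the covariance of a regular model on $T^*$ lies in $\mathcal M(T)$ if and only if $T$ refines $T^*$.

### 3.1 Greedy Tree Search

Given a positive definite matrix $S$, define
$$\ell(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S),\qquad L(T)=\min_{\Sigma\in\mathcal M(T)}\ell(\Sigma).$$
When $S$ is the second-moment matrix of $m$ records, the maximized log-likelihood of $T$ is $-mL(T)/2$ plus a constant. Smaller values of $L$ are therefore better. Over all positive definite matrices, $\ell$ is uniquely minimized at $S$.

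Each $\mathcal M(T)$ is closed in the positive definite cone. The sublevel sets of $\ell$ are compact subsets of that cone, locally uniformly in $S$. It follows that the minimum is attained, that $L(T)$ is continuous in $S$, and that limits of minimizers are minimizers.

An *SPR move* on a binary tree detaches the subtree on one side of an edge, suppresses the resulting vertex of degree two, and reattaches the subtree to the middle of another edge. An *NNI move* replaces a single split by one of its two alternatives. Figure 1 shows the search.

> **Algorithm** GreedySearch($S$, $T$)
>
> **while** some neighbor $T'$ of $T$ has $L(T')<L(T)$ **do** $T\leftarrow$ any such $T'$
>
> **return** $T$

*Figure 1: Greedy search over binary trees, with either SPR or NNI neighbors.*

## 4 GREEDY SEARCH OVER LATENT TREES

### 4.1 LARGE-SAMPLE CORRECTNESS OF SPR SEARCH

Our first theorem says that the population likelihood has no spurious SPR optimum.

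**Theorem 1** *Let $S$ be the covariance of a regular model on a tree $T^*$. If a binary tree $T$ does not refine $T^*$, then $T$ has an SPR neighbor $T'$ with $L(T')<L(T)$.*

The proof is in Appendix B. It uses two kinds of regraft. The first regroups branches that meet at one vertex of the fitted model. The second joins two clades that are siblings in $T^*$ and are each already fitted correctly.

**Theorem 2** *Let the records be independent draws from a mean-zero distribution whose covariance is that of a regular model on $T^*$. Almost surely, for all sufficiently large $m$, every run of SPR search from every starting tree returns a refinement of $T^*$. If $T^*$ is binary, the search returns $T^*$, which is then the maximum-likelihood tree.*

**Proof:** Theorem 1 gives finitely many strict inequalities between continuous functions of $S$. By the law of large numbers, they eventually hold for the sample matrix. The search cannot revisit a tree, so it halts, and it can halt only at a refinement of $T^*$. If $T^*$ is binary, it is the only local optimum and hence the global one. ∎

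Theorem 2 does not require the records to be Gaussian. Only their covariance is used.

### 4.2 LIMITS OF SMALLER MOVES

A search that stalls among trees of equal score can be repaired by allowing ties. The following obstacle is stronger.

**Definition 1 (NNI Trap)** *A nonempty set $\mathcal T$ of binary trees is an NNI trap if every tree outside $\mathcal T$ that is an NNI neighbor of a member of $\mathcal T$ has a strictly larger value of $L$ than every member of $\mathcal T$.*

**Theorem 3** *There is a regular model on a binary tree $T^*$ whose covariance $S$ has an NNI trap that does not contain $T^*$. The same set is a trap for every matrix sufficiently close to $S$.*

The construction is in Appendix B.8. It has the following consequence for continuous optimization over all trees.

**Corollary 1** *For this $S$, the function $\ell$ on $\bigcup_T\mathcal M(T)$ has a local minimum that is not global.*

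**Proof:** Let $\Sigma$ minimize $\ell$ over the models of the trees in the trap $\mathcal T$. Then $\Sigma\ne S$, and $\Sigma$ has no zero entry by Lemma 1 below. The binary trees whose models contain $\Sigma$ are therefore the refinements of a single tree, so they are connected by NNI moves. Each has $L\le\ell(\Sigma)$, so by Definition 1 all of them lie in $\mathcal T$. The other models are finitely many closed sets that avoid $\Sigma$, and hence they avoid a neighborhood of it. ∎

Programs often limit how far a subtree may be moved, which limits the number of splits that a move can change. Theorem 1 fails under any such limit that is sublinear in $n$.

**Theorem 4** *For every even $n\ge10$ there are a regular model on a binary tree $T^*$, with covariance $S$, and a binary tree $T\ne T^*$ with the following property. For $S$ and all matrices sufficiently close to it, $L(T')=L(T)$ for every binary $T'$ that lacks at most $(n-6)/4$ of the splits of $T$.*

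### 4.3 MARKOV CHAINS

Consider the Metropolis chain on binary trees that proposes a uniformly random neighbor and weights each tree by its maximized likelihood. For both kinds of move, all trees have the same number of neighbors (Allen and Steel, 2001), so the proposal is symmetric.

**Corollary 2** *Almost surely as $m\to\infty$, the mixing time of the SPR chain stays bounded for every regular generative model on a binary tree. For the model of Theorem 3, the mixing time of the NNI chain is $e^{\Omega(m)}$.*

**Proof:** For large $m$, every tree other than $T^*$ has $e^{-\Omega(m)}$ times the weight of $T^*$. Every tree also has an improving SPR path to $T^*$. The chain follows this path with probability bounded below independently of $m$, and then leaves $T^*$ with probability $e^{-\Omega(m)}$ per step. This proves the first claim. The trap has vanishing stationary mass, and the NNI chain leaves it with probability $e^{-\Omega(m)}$ per step. This proves the second. ∎

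## 5 CONCLUSION

For Gaussian latent trees, the choice of move decides whether greedy likelihood search is consistent. A single regraft improves every wrong tree, whereas interchanges and continuous changes can meet a barrier.

Three questions remain. The first is whether SPR search needs only polynomially many steps in this model. The second concerns moves of bounded size: the obstacle in Theorem 4 is a plateau, and we do not know whether some bounded size suffices once ties are allowed. The third is how small an NNI trap can be. Ours has a very large number of weakly correlated leaves, and we make no claim that such traps are common.

# Appendices

## A Additional Background

### A.1 Structural Equations and Regrafts

We write $P$ for the Gaussian generative model, with covariance $S$, and $Q$ for a fitted model, with covariance $\Sigma$.

We often specify a model by rooting it at a hidden vertex and making each other variable a multiple of its parent plus an independent Gaussian error. Hidden variables can be rescaled, and hidden vertices of degree two can be suppressed, without changing the observed law. The *noise* of a leaf is the variance of its error. We write $\nu_x$ for the noise of leaf $x$ under $P$.

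Let $A$ and $B$ be disjoint clades of a tree $F$ that do not together contain every leaf. A *regraft* of $F$ detaches $B$ and attaches it to the edge that cuts off $A$. If a binary tree $T$ refines $F$, we can perform the same operation on $T$. Thus every regraft of $F$ is refined by $T$ or by an SPR neighbor of $T$.

Changing $\Sigma$ to $\Sigma+tE$ changes $\ell$ by $-t\operatorname{tr}(GE)+O(t^2)$, where
$$G=\Sigma^{-1}(S-\Sigma)\Sigma^{-1}.$$

### A.2 Signs

Suppose that all $\rho_e\ge0$ and that $\Sigma$ is positive definite. Then the off-diagonal entries of $\Sigma^{-1}$ are nonpositive, and the regression of any $Z_v$ on any set of leaves has nonnegative coefficients (see Lauritzen, Uhler and Zwiernik, 2019). Indeed, when all $\rho_e<1$, the precision matrix of all the vertices has nonpositive off-diagonal entries, and eliminating a variable preserves this pattern. The general case follows by continuity.

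Let $P$ be positive and regular, and let $x,a,b$ be distinct leaves. The paths from $a$ and from $b$ to the neighbor of $x$ together cover the path from $a$ to $b$. Therefore
$$S_{xa}S_{xb}\le(S_{xx}-\nu_x)\,S_{ab}.\tag{1}$$

### A.3 Messages

Let $Q$ be a positive model on a tree $F$. Let $v$ be an internal vertex whose removal leaves clades $B_1,\dots,B_d$. The *message* $M_i$ is the multiple of $E_Q[Z_v\mid X_{B_i}]$ for which $\operatorname{Cov}_Q(M_i,Z_v)=1$. It is a nonzero, nonnegative combination of the leaves in $B_i$.

Under $Q$, the messages equal $Z_v$ plus independent errors. Their covariance is thus $\Sigma_M=J+\operatorname{diag}(\phi_1,\dots,\phi_d)$, where $J$ is the all-ones matrix. Let $S_M$ be their covariance under $P$.

Write $M=W^\top X$. Let $C$ be the matrix whose $i$th column is $\operatorname{Cov}_Q(X_{B_i},Z_v)$, padded with zeros. Computing $\operatorname{Cov}_Q(X,M_i)$ on each clade gives $\Sigma W=C\Sigma_M$. Hence
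$$S_M-\Sigma_M=\Sigma_M H\Sigma_M,\qquad\text{where } H=C^\top GC.\tag{2}$$

**Definition 2 (Matched Model)** *A model $Q$ is matched to $P$ if it is positive and regular, and $S_M=\Sigma_M$ at each of its internal vertices.*

## B Proofs

Changing the signs of observed variables preserves each $\mathcal M(T)$. In Sections B.1 to B.5 we therefore assume that $P$ is positive and regular, so that every entry of $S$ is positive.

### B.1 Intermediate Result: "The Positivity Lemma"

**Lemma 1** *A minimizer of $\ell$ over $\mathcal M(T)$ has no zero entry, and it remains a minimizer when each $\rho_e$ is replaced by $|\rho_e|$.*

**Proof:** Let $\Sigma_+$ be the result of the replacement. Then $\Sigma=D\Sigma_+D$ for a diagonal sign matrix $D$. By Section A.2,
$$\ell(\Sigma)-\ell(\Sigma_+)=\sum_{i\ne j}(D_{ii}D_{jj}-1)(\Sigma_+^{-1})_{ij}S_{ij}\ge0 .$$
We may therefore assume that all $\rho_e\ge0$.

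The relation $\Sigma_{ij}>0$ partitions the leaves into classes, which span disjoint subtrees. Setting $\rho_e=0$ outside these subtrees does not change $\Sigma$.

Suppose there are at least two classes. Choose two subtrees joined by a path whose interior meets no subtree, and let $a$ and $b$ be its ends. Give one edge of the path correlation $t$ and the others correlation one. This adds $t(c_ac_b^\top+c_bc_a^\top)$ to $\Sigma$, where $c_v=\operatorname{Cov}_Q(X,Z_v)$ is computed before the change.

Since $\Sigma$ is block diagonal, $c_a^\top\Sigma^{-1}c_b=0$. The derivative of $\ell$ at $t=0$ is therefore $-2(\Sigma^{-1}c_a)^\top S\,(\Sigma^{-1}c_b)$. Both regression vectors are nonnegative and nonzero, so the derivative is negative. This contradicts minimality. ∎

### B.2 Intermediate Result: "The Matching Lemma"

**Lemma 2** *Suppose that no SPR neighbor of the binary tree $T$ has a smaller value of $L$. Let $Q$ be a positive model attaining $L(T)$, and let $F$ be obtained from $T$ by contracting the internal edges with $\rho_e=1$. Then $Q$, as a model on $F$, is matched to $P$.*

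**Proof:** By Section A.1, no model on $F$ or on a regraft of $F$ has smaller loss than $Q$.

Fix an internal vertex $v$ of $F$ with neighbors $v_1,\dots,v_d$, and let $Y_i=Z_{v_i}/\rho_{vv_i}$. Then $Y_i$ is $Z_v$ plus an independent error of variance $\psi_i=\rho_{vv_i}^{-2}-1$. Moreover $X=CY+\xi$, with $\xi$ independent of $Y$. If we alter the equations for $Y$ so that its covariance changes by $tE+O(t^2)$, then $\ell$ changes by $-t\operatorname{tr}(HE)+O(t^2)$. We use three alterations.

1. Change the coefficient of $Z_v$ in $Y_i$ to $1+t$. Both signs of $t$ are allowed, so $H\mathbf 1=0$.
2. If $\psi_i>0$, change it to $\psi_i+t$. This gives $H_{ii}=0$.
3. Add a common error of variance $t>0$ to $Y_i$ and $Y_j$. The result is a model on the regraft that joins $B_i$ and $B_j$. This gives $H_{ii}+2H_{ij}+H_{jj}\le0$.

If every $\psi_i>0$, then $H$ has zero diagonal, nonpositive off-diagonal entries and zero row sums. Hence $H=0$, and $S_M=\Sigma_M$ by (2).

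It remains to rule out $\psi_i=0$. Suppose $\psi_1=0$. Then $v_1$ is a leaf $x$, and $M_1=Z_v$ is a multiple of $X_x$. Because $\Sigma$ is nonsingular, $\psi_2$ and $\psi_3$ are positive, so $H_{23}\le0$.

The $j$th column of $\Sigma_M$ is $\mathbf 1+\phi_je_j$, and $\phi_1=0$. By (2) and $H\mathbf 1=0$, the first column of $S_M-\Sigma_M$ vanishes, and its $(2,3)$ entry is $\phi_2\phi_3H_{23}\le0$. Thus, under $P$,
$$\operatorname{Var}(M_1)=\operatorname{Cov}(M_1,M_2)=\operatorname{Cov}(M_1,M_3)=1,\qquad\operatorname{Cov}(M_2,M_3)\le1 .$$
Summing (1) against the coefficients of $M_2$ and $M_3$, and using $\nu_x>0$, gives $\operatorname{Cov}_P(M_2,M_3)>1$. This is a contradiction. Hence all edge correlations on $F$ are less than one, and $Q$ is matched. ∎

### B.3 Intermediate Result: "The Twin Lemma"

We call two leaves *twins* if they have the same neighbor in $T^*$. The next lemma shows that when a matched model separates two twins, one of them can profitably be moved to the other. We track the noise of each leaf so that pruning can later be undone.

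**Definition 3 (Safe Improvement)** *Let $Q$ be a model on $F$. A safe improvement of $Q$ is a model on a regraft of $F$ that has smaller loss, and in which each leaf $x$ has noise at least $\nu_x$.*

**Lemma 3** *If $Q$ is matched to $P$, and two twins have different neighbors in $F$, then $Q$ has a safe improvement.*

**Proof:** We first record two facts about an arbitrary leaf $x$. At its neighbor in $F$ we have $H=0$, and one column of $C$ is a multiple of $e_x$. Hence
$$G_{xx}=0.\tag{3}$$
Let $M_2$ and $M_3$ be two other messages at that vertex, and let $\hat\nu_x$ be the noise of $x$ under $Q$. Under $Q$,
$$\operatorname{Var}(X_x)-\hat\nu_x=\frac{\operatorname{Cov}(X_x,M_2)\operatorname{Cov}(X_x,M_3)}{\operatorname{Cov}(M_2,M_3)}.\tag{4}$$
All four moments are the same under $P$, so (1) gives
$$\hat\nu_x\ge\nu_x.\tag{5}$$

Now let $x$ and $y$ be the twins, and let $R$ be the vector of all other leaves. Rescale the twins so that, under $P$, they equal a common hidden variable $Y$ plus independent errors of variances $\nu_x$ and $\nu_y$. Put $N=\operatorname{diag}(\nu_x,\nu_y)$ and $\tau=1/\nu_x+1/\nu_y$. Under $Q$, the twins equal hidden variables $Y_x$ and $Y_y$ plus errors. These two variables are multiples of the variables at distinct vertices.

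Let $r=(X_x,X_y)^\top-E_Q[(X_x,X_y)^\top\mid R]$. Let $\Gamma$ and $\Omega$ be the covariances of $r$ under $Q$ and $P$, respectively. Then
$$\ell(\Sigma)=\ell_R+\log\det\Gamma+\operatorname{tr}(\Gamma^{-1}\Omega),$$
where $\ell_R$ is the loss of the marginal of $Q$ on $R$.

The matrix $\Gamma-N$ is the sum of $\operatorname{Cov}_Q((Y_x,Y_y)\mid R)$ and a diagonal matrix that is nonnegative by (5). It is positive definite because $Q$ is regular. The matrix $\Omega-N$ is positive semidefinite because, under $P$, the errors of the twins are independent of $(Y,R)$. For $z\in\{x,y\}$, let $a_z$ and $b_z$ be the diagonal entries of $\Gamma-N$ and $\Omega-N$, respectively.

The $\{x,y\}$ coordinates of $\Sigma^{-1}X$ are $\Gamma^{-1}r$. The $\{x,y\}$ block of $G$ is therefore $\Gamma^{-1}(\Omega-\Gamma)\Gamma^{-1}$, and by (3) its diagonal is zero. With $\theta=2G_{xy}\Gamma_{xy}$, multiplying out gives
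$$\operatorname{tr}(\Gamma^{-1}\Omega)=2+\theta,\qquad b_z-a_z=\theta\,(a_z+\nu_z).\tag{6}$$

For $z\in\{x,y\}$, define a new model as follows. Keep the joint law of $R$ and the hidden variables under $Q$. Let $Y'$ be $Y_z$ plus an independent error. Let the twins be $Y'$ plus independent errors of variances $\nu_x$ and $\nu_y$. This regrafts the other twin next to $z$, and by (5) every leaf has the required noise.

By choosing the error of $Y'$, we can give $\operatorname{Var}(Y'\mid R)$ any value $s\ge a_z$. The new residual vector has covariance $N+sJ$ under the new model and $N+b_zJ$ under $P$. The new loss is thus
$$\ell'=\ell_R+\log\big(\nu_x\nu_y(1+\tau s)\big)+1+\frac{1+\tau b_z}{1+\tau s}.$$
To compare the two losses, note that every symmetric $2\times2$ matrix $E$ satisfies
$$\det(N+E)=\nu_x\nu_y\Big(1+\frac{E_{xx}}{\nu_x}+\frac{E_{yy}}{\nu_y}\Big)+\det E\ \ge\ \nu_x\nu_y\big(1+\tau\min_zE_{zz}\big)+\det E.\tag{7}$$

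If $\theta\le0$, choose $z$ to minimize $a_z$ and take $s=a_z$. By (6), (7) and $\tau\nu_z>1$,
$$\ell'=\ell_R+\log\big(\nu_x\nu_y(1+\tau a_z)\big)+2+\theta\,\frac{\tau a_z+\tau\nu_z}{1+\tau a_z}<\ell_R+\log\det\Gamma+2+\theta=\ell(\Sigma).$$

If $\theta>0$, choose $z$ to minimize $b_z$ and take $s=b_z$, which exceeds $a_z$ by (6). Then (7) gives $\ell'\le\ell_R+\log\det\Omega+2$. This is less than $\ell(\Sigma)$ because $\Gamma\ne\Omega$. ∎

### B.4 Intermediate Result: "The Pruning Lemma"

**Lemma 4** *If $Q$ is matched to $P$ and $\Sigma\ne S$, then $Q$ has a safe improvement.*

**Proof:** We use induction on $n$. If $F$ has only one internal vertex, its messages are multiples of the leaves and matching gives $\Sigma=S$. This covers $n=3$, and we may assume that $F$ has several internal vertices.

Choose an internal vertex $u$ of $T^*$ with at most one internal neighbor. Let $U$ be its set of adjacent leaves, which has at least two members. If two of them have different neighbors in $F$, Lemma 3 applies. Suppose instead that all are adjacent to one vertex $p$ of $F$. Then $U$ omits some leaf, so $u$ has an internal neighbor and at least two leaves lie outside $U$.

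We claim that $p$ has exactly one branch outside $U$. Suppose there are two, with messages $M$ and $M'$, and take distinct $x,y\in U$. Under $Q$, and hence under $P$,
$$\operatorname{Cov}(X_x,M)\operatorname{Cov}(X_y,M')=\operatorname{Cov}(X_x,X_y)\operatorname{Cov}(M,M').$$
But for $a,b\notin U$, the path from $a$ to $b$ in $T^*$ avoids $u$, so $S_{xa}S_{yb}<S_{xy}S_{ab}$. Summing against the coefficients of $M$ and $M'$ gives a contradiction.

Let $M$ be the message of the one remaining branch. Rescale the leaves in $U$ so that, under $P$, each is $Z_u$ plus an error. Apply (4) to $x\in U$, using $M$ and another member of $U$. Under $P$, the right side equals one. Hence, under $Q$, each $X_x$ is $Z_p$ plus an error of the same variance $\nu_x$ as under $P$.

Let $\tau=\sum_{x\in U}1/\nu_x$ and $\bar X=\tau^{-1}\sum_{x\in U}X_x/\nu_x$. In both models, $\bar X$ is the common parent plus an error of variance $1/\tau$. The differences $X_x-\bar X$ are independent of $\bar X$, the other leaves and the hidden variables, and they have the same law in both models.

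Replace $U$ by the single leaf $\bar X$. This gives positive regular models $\bar P$ and $\bar Q$ on fewer leaves, but at least three. Their covariances differ, and the losses of $Q$ and $\bar Q$ differ by a constant depending only on the $\nu_x$. The messages at vertices other than $p$ are unchanged, so $\bar Q$ is matched to $\bar P$.

By induction, $\bar Q$ has a safe improvement $\bar Q'$. The noise of $\bar X$ exceeds $1/\tau$ under $\bar P$, and hence also under $\bar Q'$. We can therefore write $\bar X$ in $\bar Q'$ as a new hidden variable plus an error of variance $1/\tau$. Replace $\bar X$ by the leaves of $U$, attached to this variable with noises $\nu_x$. The resulting model lies on a regraft of $F$ and has the required noises. Its loss differs from that of $\bar Q'$ by the same constant as before, so it is a safe improvement of $Q$. ∎

### B.5 Main Result: Proof of Theorem 1

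Suppose that no SPR neighbor of $T$ has a smaller value of $L$. By Lemmas 1 and 2, $L(T)$ is attained by a matched model $Q$ on a tree $F$ that $T$ refines. If $\Sigma\ne S$, Lemma 4 gives a better model on a regraft of $F$. That regraft is refined by $T$ or by an SPR neighbor of $T$, which is a contradiction. Hence $S=\Sigma\in\mathcal M(T)$, and $T$ refines $T^*$. ∎

### B.6 Intermediate Result: "The Weak-Correlation Lemma"

For the negative results, we reduce the likelihood to least squares. Give each leaf a *mass* $\alpha_i>0$. From here on, $|A|$ denotes the total mass of a set $A$. On symmetric arrays indexed by pairs of distinct leaves, we use the inner product
$$\langle K,K'\rangle=\sum_{i<j}\alpha_i\alpha_jK_{ij}K'_{ij}.$$
We write $K(A,B)$ for the mass-weighted average of $K$ over $A\times B$.

For an internal edge $e$, let $\chi_e$ be one on pairs that lie on the same side of $e$, and zero on other pairs. Let $\mathcal V(T)$ be the span of the $\chi_e$ and of the *additive* arrays, whose entries have the form $a_i+a_j$. Let $\mathcal C(T)\subseteq\mathcal V(T)$ be the closed convex cone in which the $\chi_e$ have nonnegative coefficients. Given $K$, let $\operatorname{Res}(T)$ be its squared distance from $\mathcal C(T)$.

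Finally, let $\Sigma^\varepsilon[K]$ be the matrix with unit diagonal and off-diagonal entries $\varepsilon\sqrt{\alpha_i\alpha_j}\exp(\varepsilon K_{ij})$. Suppose $K\in\mathcal C(T)$, with coefficients $c_e$. For small $\varepsilon>0$, this matrix lies in $\mathcal M(T)$: its internal edge correlations are $\exp(-\varepsilon c_e)$, and its leaf edge correlations are of order $\sqrt\varepsilon$. The model is regular if all $c_e>0$.

**Lemma 5** *Let $S=\Sigma^\varepsilon[K]$. For each tree $T$, as $\varepsilon\to0$,*
$$L(T)-\ell(S)=\varepsilon^4\big(\operatorname{Res}(T)+o(1)\big).$$
*Every minimizer satisfies $\Sigma-S=O(\varepsilon^2)$. Off the diagonal it equals $\Sigma^\varepsilon[\hat K]$, where $\hat K$ tends to the projection of $K$ onto $\mathcal C(T)$.*

**Proof:** The difference $\ell(\Sigma)-\ell(S)$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $\Sigma^{-1}S$. When $\Sigma$ and $S$ both tend to the identity, this is $(\tfrac12+o(1))\|\Sigma-S\|_F^2$. Applying $\Sigma^\varepsilon[\cdot]$ to the projection of $K$ gives the upper bound on $L(T)$.

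That bound forces the eigenvalues for any minimizer to be $1+O(\varepsilon^2)$, so $\Sigma-S=O(\varepsilon^2)$. The off-diagonal entries of $\Sigma$ are then those of $\Sigma^\varepsilon[\hat K]$ for a bounded $\hat K$. Taking logarithms in the path-product formula shows that $\hat K\in\mathcal C(T)$. These entries alone contribute $\varepsilon^4(\|K-\hat K\|^2+o(1))$, which gives the lower bound. Convergence of $\hat K$ follows because the projection is unique. ∎

### B.7 Intermediate Result: "The Quartet Lemma"

Let $e$ be an internal edge of a binary tree $T$, with adjacent clades $A,B$ on one side and $C,D$ on the other. Let $T_1=T$. Let $T_2$ and $T_3$ be the NNI neighbors that pair $A$ with $C$ and with $D$, respectively. Define
$$s_1=K(A,B)+K(C,D),\quad s_2=K(A,C)+K(B,D),\quad s_3=K(A,D)+K(B,C).$$
The *penalties* of the three trees are
$$\pi_1=\frac{(s_2-s_3)^2}{|A\cup B|\,|C\cup D|},\quad\pi_2=\frac{(s_1-s_3)^2}{|A\cup C|\,|B\cup D|},\quad\pi_3=\frac{(s_1-s_2)^2}{|A\cup D|\,|B\cup C|}.$$

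**Lemma 6** *(i) In the projection of $K$ onto $\mathcal V(T)$, the coefficient of $\chi_e$ is*
$$\tfrac12\big(s_1-\lambda s_2-(1-\lambda)s_3\big),\qquad\lambda=\frac{|A||D|+|B||C|}{|A\cup B|\,|C\cup D|}\in(0,1).$$
*(ii) Suppose that this projection lies in $\mathcal C(T)$ and that the coefficient is positive. For $a\in\{2,3\}$, we have $\operatorname{Res}(T_a)>\operatorname{Res}(T)$ if either $\pi_a>\pi_1$ or $s_a=\min(s_1,s_2,s_3)$.*

**Proof:** Let $E_1$ equal $1/(|A||B|)$ on $A\times B$, equal $1/(|C||D|)$ on $C\times D$, and vanish elsewhere. Define $E_2$ and $E_3$ likewise. These arrays are orthogonal, and $s_a=\langle E_a,K\rangle$. Let $\Pi$ be the plane spanned by their differences.

Let $\mathcal V_0$ be the space of the tree with $e$ contracted. Every generator of $\mathcal V_0$ has $s_1=s_2=s_3$, so $\Pi\perp\mathcal V_0$. Put $\mathcal U=\mathcal V_0\oplus\Pi$.

Consider the six-dimensional space of arrays that are constant between each two of $A,B,C,D$ and zero within each. It is spanned by $\Pi$ and by the four linearly independent arrays in $\mathcal V_0$ that indicate the pairs cut by $A$, $B$, $C$ and $D$. It therefore lies in $\mathcal U$. So $\mathcal U$ contains each $E_a$, and contains each $\mathcal V(T_a)$ as a hyperplane.

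The normal to $\mathcal V(T)$ in $\mathcal U$ is $E_2-E_3$. Projecting $K$ onto $\mathcal U$ preserves the $s_a$. Projecting further along this normal preserves $s_1$, and replaces $s_2$ and $s_3$ by their average with weights proportional to $\|E_3\|^2$ and $\|E_2\|^2$. This average is $\lambda s_2+(1-\lambda)s_3$. Since $\chi_e$ has $(s_1,s_2,s_3)=(2,0,0)$, part (i) follows.

The same description gives
$$\operatorname{dist}^2(K,\mathcal V(T_a))=\operatorname{dist}^2(K,\mathcal U)+|A||B||C||D|\,\pi_a,$$
which proves (ii) when $\pi_a>\pi_1$. If $s_a$ is the minimum, then by (i) the new split of $T_a$ has a nonpositive coefficient in the projection onto $\mathcal V(T_a)$. Requiring that coefficient to be nonnegative gives $\operatorname{Res}(T_a)\ge\operatorname{dist}^2(K,\mathcal V_0)$. This exceeds $\operatorname{Res}(T)$ because the coefficient of $\chi_e$ is nonzero. ∎

### B.8 Main Result: Proof of Theorem 3

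The construction misplaces many leaves at once. The correlation that each misplaced leaf leaves unexplained helps to hold a wrong grouping in place elsewhere. We first fix a small $t>0$, then a large integer $k$, and finally a small $\varepsilon$.

**The two trees.** For each ordered pair $i\ne j$ in $\{1,\dots,k\}$ and each $h\in\{1,2\}$, create a *gadget* of four leaves $z_{ijh},q_{ijh},w_{ijh},b_{ijh}$. The table gives their masses and two auxiliary quantities.

| leaf | $z$ | $q$ | $w$ | $b$ |
|---|---|---|---|---|
| mass | $1$ | $6t$ | $t^2$ | $5t$ |
| $g$ | $1$ | $0$ | $0.1$ | $1/(5t)$ |
| $f$ | $0$ | $1$ | $0$ | $1$ |

We extend $g$ and $f$ to sets by mass-weighted averaging, and abbreviate sets such as $\{z,q\}$ to $zq$. Let $\mu=\Theta(k^2)$ be the total mass, and let $\Lambda$ denote a gadget. Define $\kappa_1,\kappa_2,\kappa_3$ by
$$f(\Lambda)^2\kappa_1=2.1,\qquad f(\Lambda)\kappa_2=\frac{g(b)-g(zqw)}{1-f(zqw)},\qquad f(zq)\kappa_3=g(zq)+g(b)-1.7 .$$
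As $t\to0$, we have $g(\Lambda)\to2$ and $f(\Lambda)^2\kappa_2\to2.2$. Also $t^2(\kappa_1,\kappa_2,\kappa_3)\to(2.1/121,\ 2.2/121,\ 1/30)$. Thus $0<\kappa_1<\kappa_2<\kappa_3<\mu/(5t)$ for small $t$ and large $k$.

The generative tree has a root at depth zero and the following clades.

| clade | depth |
|---|---|
| for each $i$: all $q_{ijh},b_{ijh},z_{jih}$ | $\kappa_1$ |
| for each $i,h$: all $q_{ijh},b_{ijh},z_{jih}$ | $\kappa_2$ |
| $\{q_{ijh},b_{ijh},z_{jih}\}$ | $\kappa_3$ |
| $\{b_{ijh},z_{jih}\}$ | $\mu/(5t)$ |
| $\{w_{ijh},w_{jih}\}$ | $\mu/(10t^2)$ |

Let $K_{xy}$ be the depth of the smallest listed clade containing $x$ and $y$, or zero if there is none. The indicator that both leaves lie in a given clade is $\chi_e/2$ plus an additive array. Hence $K$ lies in the cone of this tree, with positive coefficients.

The wrong tree $F$ has a root with $k$ *arms*. Arm $i$ divides into two *halves*, and half $(i,h)$ divides into the $k-1$ gadgets $(i,j,h)$. Each gadget has the shape $(((z,q),w),b)$. Let $\mathcal T$ be the set of binary refinements of $F$. Each member has the split $\{z_{ijh},q_{ijh}\}$, which conflicts with the generative split $\{z_{ijh},b_{jih}\}$.

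**Averages.** Let $x$ be a leaf, and let $D$ be a set that omits $x$ and contains every arm other than that of $x$. The partner of $x$ in a two-leaf generative clade, if it has one, contributes $g(x)\mu/|D|$ to $K(x,D)$. The other nonzero entries $K_{xy}$ are at most $\kappa_3$, and there are $O(k)$ of them. Hence
$$K(x,D)=g(x)+O(1/k),\tag{8}$$
where the constant depends on $t$.

Put $d(A,B)=g(A)+g(B)-K(A,B)$. When the clades $A,B,C$ at an edge lie in one half, (8) shows that, up to a common constant and errors $O(1/k)$,
$$s_1=-d(A,B),\qquad s_2=-d(A,C),\qquad s_3=-d(B,C).\tag{9}$$
Suppose further that they lie in one gadget. As $k\to\infty$, the coefficient of the edge tends to $\frac12(d(A\cup B,C)-d(A,B))$. Also $\mu\pi_1$ tends to $(d(A,C)-d(B,C))^2/|A\cup B|$, and similarly for the other two pairings. We call these limits the *scaled penalties*.

Permuting $\{1,\dots,k\}$ and exchanging the two values of $h$ preserve $K$ and $F$. Each of the following averages is therefore independent of the choices involved:

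- between two gadgets in the same half;
- between a gadget and the other half of its arm;
- between a gadget and the union of the other arms;
- between a half and a different arm.

The first equals $f(\Lambda)^2\kappa_2$, and the second equals $2.1+O(1/k)$. The last two are equal to each other, and by (8) they are $g(\Lambda)+O(1/k)$.

**The edges.** Fix $T\in\mathcal T$. At an edge of $T$ that is not in $F$, these symmetries give $s_1=s_2=s_3$, so its coefficient is zero. We now check the five kinds of internal edge of $F$. For each, we show that the coefficient is positive and that both alternatives satisfy a condition of Lemma 6(ii).

1. *$A=z$, $B=q$, $C=w$.* Here $d(z,q)=1$, $d(z,w)=1.1$ and $d(q,w)=0.1$. The coefficient is positive because $d(zq,w)=1.1-O(t)$. Pairing $z$ with $w$ has the smallest $s$. Pairing $q$ with $w$ has scaled penalty $0.01/(6t+t^2)$, which for small $t$ exceeds the scaled penalty $1/(1+6t)$ of $T$.

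2. *$A=zq$, $B=w$, $C=b$.* Here $d(zq,w)=1.1-O(t)$ and $d(zq,b)=1.7$, the latter by the choice of $\kappa_3$. Also $d(w,b)=\Delta$, where $\Delta=1/(5t)+0.1$. So $s_1$ is the largest, and the coefficient is positive. Pairing $w$ with $b$ has the smallest $s$. The scaled penalty of pairing $zq$ with $b$, divided by that of $T$, is
$$\frac{(\Delta-1.1+O(t))^2}{(\Delta-1.7)^2}\cdot\frac{1+6t+t^2}{1+11t}=(1+6t)(1-5t)+O(t^2),$$
which exceeds one for small $t$.

3. *$A=zqw$, $B=b$, and $C$ is a union of other gadgets in the same half.* By the choice of $\kappa_2$, we have $d(A,C)=d(B,C)$. Their common value is $2g(\Lambda)-f(\Lambda)^2\kappa_2=1.8+O(t)$, while $d(A,B)=1.7+O(t)$. By (9), $s_1$ exceeds $s_2$ and $s_3$ by a positive constant, and $s_2-s_3=O(1/k)$. The coefficient is therefore positive. Since $|C|=O(k)$, we have $\pi_1=O(k^{-4})$ and $\pi_2,\pi_3=\Omega(k^{-3})$.

4. *$A\cup B$ is a half and $C$ is the other half of its arm.* By symmetry $s_2=s_3$. Also $s_1-s_2=f(\Lambda)^2\kappa_2-2.1+O(1/k)>0$. So the coefficient is positive, and $\pi_1=0<\pi_2,\pi_3$.

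5. *$A$ and $B$ are the halves of an arm.* Again $s_2=s_3$, and $s_1-s_2=2.1-g(\Lambda)+O(1/k)>0$. We conclude as in the previous case.

**Completing the proof.** The projection of $K$ onto $\mathcal V(T)$ thus lies in $\mathcal C(F)$, so $\operatorname{Res}(T)=\operatorname{Res}(F)$ for every $T\in\mathcal T$. An NNI move leaves $\mathcal T$ only if it is made at an edge of $F$, and by Lemma 6 such a move strictly increases $\operatorname{Res}$. By Lemma 5, $\mathcal T$ is an NNI trap for $S=\Sigma^\varepsilon[K]$ when $\varepsilon$ is small.

A trap is defined by finitely many strict inequalities, so it persists for nearby matrices. These include covariances of regular models on any binary refinement $T^*$ of the generative tree, obtained by giving the new edges correlations close to one. No such $T^*$ lies in $\mathcal T$. ∎

### B.9 Main Result: Proof of Theorem 4

Let $n=2N$ and $r=\lfloor(n-6)/4\rfloor$, and give every leaf mass one. Let $K$ be one on the $N$ pairs $\{i,i+N\}$ and zero elsewhere. The corresponding tree joins these pairs at a central vertex. Let $T$ be the binary tree whose internal splits are given by the prefixes $\{1,\dots,j\}$.

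Let $K_0$ be the constant array $1/(n-1)$. The rows of $K-K_0$ sum to zero. For a set $A$ of leaves, define
$$\delta(A)=\sum_{i\in A,\,j\notin A}(K-K_0)_{ij}=\#\{\text{pairs }\{i,i+N\}\text{ cut by }A\}-\frac{|A|(n-|A|)}{n-1}.$$

Let $T'$ lack at most $r$ splits of $T$. We claim that $\delta>0$ on every internal split of $T'$. The tree $T'$ refines the tree obtained from $T$ by contracting the missing edges. So for each split of $T'$ there is a window of at most $r+1$ consecutive leaves such that either one side lies within the window, or the split separates all leaves before the window from all leaves after it.

Suppose that some side $A$ lies within $N$ consecutive leaves. Then it cuts $|A|$ pairs, and $\delta(A)>0$ because $|A|\ge2$. Otherwise the split is of the second kind, and its window contains $N$ and $N+1$. Every pair that avoids the window is then cut, so
$$\delta\ge N-(r+1)-\frac{N^2}{2N-1}\ge\frac{N+1}{2}-\frac{N^2}{2N-1}>0 .$$

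Thus $K-K_0$ is orthogonal to the additive arrays and has negative inner product with each $\chi_e$ of $T'$. The projection of $K$ onto $\mathcal C(T')$ is therefore $K_0$.

Take $S=\Sigma^\varepsilon[K]$, and let $\Sigma$ minimize $\ell$ over $\mathcal M(T')$. By Lemma 5, $G=S-\Sigma+O(\varepsilon^3)$. For each internal edge $e$ of $T'$, with side $A$, the derivative of $\ell$ with respect to $\log|\rho_e|$ is
$$-2\sum_{i\in A,\,j\notin A}G_{ij}\Sigma_{ij}=-2\varepsilon^3\big(\delta(A)+o(1)\big),$$
which is negative for small $\varepsilon$. Hence $|\rho_e|=1$ on every internal edge. So $\Sigma$ lies in the model of the tree with one internal vertex, and $L(T')$ equals the value of $L$ for that tree. The same holds for $T$.

Fix such an $\varepsilon$. Because limits of minimizers are minimizers, these derivatives remain negative for all matrices near $S$. As in Section B.8, those matrices include the covariance of a regular model on a binary tree $T^*$. This tree has the split $\{1,N+1\}$, so it differs from $T$. ∎
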